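# Matrix Infinitely Divisible Series: Free Tail Inequalities at the Optimal Jump Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spectrum of a self-adjoint $d\times d$ matrix infinitely divisible (i.d.) series $X=A_0+\sum_k\xi_kA_k$ with bounded jumps. Let $\sigma^2$ be its matrix variance, $v^2$ the norm of the covariance matrix of its entries, and $R$ the largest norm of a jump. For fixed $\varepsilon,\gamma,s$, we prove that with probability at least $1-d^{-s}$ every eigenvalue lies within
$$\varepsilon(\sigma+\|A_0\|)+C(\varepsilon,\gamma,s)\big(R\sqrt{\log d}+d^\gamma v\big)$$
of the spectrum of the associated free model. The same bound holds for arbitrary sums of independent centered self-adjoint matrices of norm at most $R$. Thus, when $v/\sigma$ is polynomially small in $d$, the Bernstein term $R\log d$ can be replaced by $R\sqrt{\log d}$, and this order is optimal. No assumption is made on the rank of the summands or on independence of the entries. We give applications to chance constrained optimization and to sparse measurement matrices.

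**Index Terms.** Random matrix, infinitely divisible distribution, tail inequality, free probability, optimization, subspace embedding.

## I. Introduction

Sums of independent random matrices occur throughout information theory, optimization and numerical linear algebra. The standard estimates of their extreme eigenvalues go back to Ahlswede and Winter [2] and Tropp [3]. Motivated by problems of Nemirovski [4] and So [5], Zhang *et al.* [1] considered series with i.d. coefficients. For centered series with bounded jumps they obtained the Bennett-type inequality
$$\mathbb P\{\lambda_{\max}(X)>t\}\le d\exp\Big(-\frac{\sigma^2}{R^2}Q\Big(\frac{Rt}{\sigma^2}\Big)\Big),\qquad Q(x)=(1+x)\log(1+x)-x. \tag{1}$$
It gives $\|X\|\lesssim\sigma\sqrt{\log d}+R\log d$. They left the dependence on the dimension as a direction for further work.

The first logarithm is now well understood. Following Tropp [7], Bandeira, Boedihardjo and van Handel [8] showed that it disappears for Gaussian series with small $v$. The spectrum is then close to that of a deterministic operator $X_{\rm free}$. Brailovskaya and van Handel [9] extended this to independent sums. Their error contains $\sigma^{2/3}R^{1/3}(\log d)^{2/3}+R\log d$, so it is small when $R(\log d)^2\ll\sigma$. Recently, Bandeira *et al.* [10] developed an approach to such inequalities through operators on Fock spaces.

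For matrices with *independent entries*, the second logarithm is also too large. Bandeira and van Handel [6] proved that $\mathbb E\|X\|\le(2+\varepsilon)\sigma+C_\varepsilon R\sqrt{\log d}$. This reaches the true threshold for sparse random graphs, which is average degree of order $\log d$. A bound containing $R\log d$ cannot get below degree $(\log d)^2$. The proof in [6] counts walks on a graph and depends on the entrywise structure.

In this paper we show that the term $R\sqrt{\log d}$ does not depend on that structure. It holds for every independent sum in which $v/\sigma$ is polynomially small. We know of no earlier bound of this order for general sums.

### A. Overview of the Main Results

Theorem 3.1 confines the whole spectrum of $X$, including its gaps, to a neighborhood of the spectrum of $X_{\rm free}$. For centered $X$ it gives
$$\mathbb E\|X\|\le(2+\varepsilon)\sigma+C(\varepsilon,\gamma)\big(R\sqrt{\log d}+d^\gamma v\big).$$
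The term $d^\gamma v$ is the price of the improvement. The results of [8], [9] remain stronger when $v/\sigma$ is only polylogarithmically small.

The main difficulty is the critical regime $\sigma\asymp R\sqrt{\log d}$, which we treat in Theorem 3.4. Infinite divisibility is used there even when the original sum is not i.d.: we pass to a compound Poisson matrix and repeatedly split it into independent pieces.

Section II collects preliminaries and Section III states the main results. Sections IV and V give applications, and Section VI concludes. All proofs are in the appendix.

## II. Preliminaries on Infinitely Divisible Distributions

### A. Infinitely Divisible Series and Their Free Model

We consider two kinds of self-adjoint $d\times d$ random matrices.

1. An *i.d. series* is $X=A_0+\sum_{k=1}^K\xi_kA_k$. The $\xi_k$ are independent centered i.d. variables of unit variance, and the Lévy measure of $\xi_k$ is supported in $[-r_k,r_k]$. We put $R=\max_kr_k\|A_k\|$.
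2. An *independent sum* is $X=A_0+\sum_{i=1}^nZ_i$, where the $Z_i$ are independent and centered, and $\|Z_i\|\le R$.

In both cases $A_0$ is deterministic, and
$$\sigma^2=\|\mathbb E(X-A_0)^2\|,\qquad v^2=\sup_{\|B\|_F\le1}\mathbb E|\operatorname{tr}(X-A_0)B|^2 .$$
For a Wigner matrix, $v\asymp\sigma/\sqrt d$.

Let $G=A_0+\sum_kg_kA_k$ be a Gaussian series with the same mean and covariance as $X$. The *free model* is $X_{\rm free}=A_0\otimes1+\sum_kA_k\otimes(\ell_k+\ell_k^*)$. Here the $\ell_k$ are the creation operators on full Fock space, so that $\ell_j^*\ell_k=\delta_{jk}$. In particular, $\|X_{\rm free}-A_0\otimes1\|\le2\sigma$.

Let $\nu$ be a finite symmetric measure on self-adjoint matrices of norm at most $R$, and let $\{Z_j\}$ be a Poisson process with intensity $\nu$. We call $X=\sum_jZ_j$ a *Poisson sum* and write $V=\sum_jZ_j^2$. If the points are colored independently, the color classes are independent Poisson processes. By Jensen's inequality, the sum over one class has expected norm at most $\mathbb E\|X\|$.

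### B. Matrix Inequalities

Write $\|X\|_{(q)}=(\mathbb E\|X\|^q)^{1/q}$. Constants $C,c$ are absolute unless stated otherwise. We use three known results. The first two pass from independent sums to Poisson sums by binomial approximation.

**Lemma 2.1** (Chernoff and Bennett [3]). *Let $L,h\ge1$. Let $W_i$ be independent self-adjoint matrices of dimension $D\le e^{3L}$ with $\|W_i\|\le a$. Suppose that either $W_i\succeq0$ and $\|\sum\mathbb EW_i\|\le aLe^{-h}$, or $\mathbb EW_i=0$ and $\|\sum\mathbb EW_i^2\|\le a^2Le^{-h}$. Then*
$$\mathbb P\Big\{\Big\|\sum W_i\Big\|\ge at\Big\}\le2De^{-ht/2}\qquad(t\ge2L/h).$$
*Consequently $\|\sum W_i\|_{(q)}\le CaL/h$ for $1\le q\le L$.*

Indeed, the bounds in [3] give $2D(eLe^{-h}/t)^t$, and $eLe^{-h/2}\le2L/h$.

**Lemma 2.2** (Talagrand [12]). *A Poisson sum with $R,v\le1$ satisfies*
$$\mathbb P\big\{\big|\|X\|-\mathbb E\|X\|\big|\ge t\big\}\le C\exp\big(-ct^2/(1+\mathbb E\|X\|+t)\big).$$

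**Lemma 2.3** ([8, Theorem 2.1]). *With probability at least $1-e^{-t^2}$, every eigenvalue of $G$ is within $C(\sqrt{v\sigma}(\log d)^{3/4}+vt)$ of $\operatorname{sp}(X_{\rm free})$.*

For a finite measure $\nu$ on self-adjoint contractions, put
$$\eta(B)=\int ZBZ\,\nu(dZ),\qquad v^2=\sup_{\|B\|_F\le1}\int|\operatorname{tr}ZB|^2\,\nu(dZ).$$
For a Poisson sum this is the same $v$ as before, and $\sigma^2=\|\eta(I)\|$. Define $J:\mathbb C^d\to L^2(\nu;\mathbb C^d)$ by $(J\phi)(Z)=Z\phi$. Matrices act pointwise on this space, so $J^*BJ=\eta(B)$. We always restrict to functions whose coordinates are linear in $Z$. This subspace is invariant under matrices, contains the range of $J$, and has dimension at most $d^3$.

The next lemma is a variant of the crossing estimates in [8].

**Lemma 2.4.** *For every matrix $A$,*
$$\Big\|\int ZAJJ^*A^*Z\,\nu(dZ)\Big\|\le v^4\|A\|^2.$$

## III. Tail Inequalities for Matrix Infinitely Divisible Series

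### A. The Free Tail Inequality

**Theorem 3.1.** *For $\varepsilon,\gamma\in(0,1]$ and $s\ge1$ there is $C=C(\varepsilon,\gamma,s)$ with the following property. Let $X$ be an i.d. series or an independent sum as in Section II, with $d\ge2$. Then, with probability at least $1-d^{-s}$,*
$$\operatorname{sp}(X)\subseteq\operatorname{sp}(X_{\rm free})+[-\Delta,\Delta],\qquad\Delta=\varepsilon(\sigma+\|A_0\|)+C\big(R\sqrt{\log d}+d^\gamma v\big).$$

**Corollary 3.2.** *If $A_0=0$, then $\|X\|\le(2+\varepsilon)\sigma+C(R\sqrt{\log d}+d^\gamma v)$ with probability at least $1-d^{-s}$, and also in expectation.*

For $\varepsilon<1$ and $\gamma<1/2$, the term $R\sqrt{\log d}$ cannot be replaced by one of smaller order. This follows from the known effect of high-degree vertices [11], in the following form.

**Proposition 3.3.** *For even $d\to\infty$ there are centered i.d. series with $R=1$, $\sigma^2=(\log d)/20$ and $v=2\sigma/\sqrt d$ such that $\|X\|\ge\|X_{\rm free}\|+\sigma$ with probability tending to one.*

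**Remark 3.1** (Heavy tails). If the Lévy measures $\nu_k$ have unbounded support, fix $R$ and delete the jumps with $|u|\|A_k\|>R$. Theorem 3.1 applies to the remaining series, with its own mean and covariance. The failure probability increases by at most $\sum_k\nu_k\{u:|u|\|A_k\|>R\}$.

**Remark 3.2** (Summands of high rank). Let $\Gamma$ be a finite group whose nontrivial irreducible representations $\pi$ all have dimension $d\ge|\Gamma|^{c}$. For independent uniform $g_1,\dots,g_n$, put $Z_i=\pi(g_i)+\pi(g_i)^*$. Schur orthogonality gives $\sigma^2\le2n(1+1/d)$ and $v^2\le4n/d$. By Corollary 3.2 and a union bound, all nontrivial eigenvalues of the random Cayley graph have modulus at most $(2+o(1))\sqrt{2n}$ with high probability, provided that $|\Gamma|\to\infty$ and $n/\log|\Gamma|\to\infty$. The bound of [9] requires a higher power of the logarithm.

### B. The Critical Regime

In this subsection $L$ exceeds a sufficiently large constant, and
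$$L^{-1/4}\le\gamma\le1,\qquad d\le e^L,\qquad R\le1,\qquad v\le e^{-\gamma L}. \tag{2}$$

**Theorem 3.4.** *An independent sum with $A_0=0$ that satisfies (2) and $\sigma^2\le L$ has $\mathbb E\|X\|\le C\gamma^{-1}\sqrt L$.*

Inequality (1) gives only $O(L)$ here. The proof consists of three lemmas. The first treats a small number of summands.

**Lemma 3.5.** *Fix $C_0$. Let $Y_1,\dots,Y_n$ be i.i.d. self-adjoint contractions whose law satisfies (2), with $n\le C_0L/\log L$. For $L$ large in terms of $C_0$,*
$$\mathbb E\Big\|\sum Y_j\Big\|\le C(C_0)\gamma^{-1}\sqrt L .$$

The idea is as follows. If $m$ summands produce an eigenvalue $y$, one of them contributes at most $y/m$. For this contribution to matter, the summand must map part of the top eigenspace of the others into itself. We show that this costs $\exp(-c\gamma y^2/m)$. For $y\gg\gamma^{-1}\sqrt L$, the cost exceeds the gain in the trace of the exponential.

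Let $f(h)$ be the supremum of $\mathbb E\|X\|$ over Poisson sums that satisfy (2) and $\sigma^2\le Le^{-h}$. The second lemma divides a Poisson sum into i.i.d. blocks and damps each block to make it bounded.

**Lemma 3.6.** *For fixed $c_0\in(0,1)$ and $L$ large, $f(c_0\log L)\le C(c_0)\gamma^{-1}\sqrt L$.*

The third lemma reduces the variance. A small independent piece of $X$ locates the top eigenvector, and the rest of $X$ is compressed to the corresponding subspace.

**Lemma 3.7.** *There are absolute constants $c_0\in(0,1)$ and $K_0$ such that, for integers $1\le h\le c_0\log L$,*
$$f(h)\le\max\Big\{\frac{K_0\sqrt L}{\gamma},\ \frac{f(2h)}{1-14\epsilon_h}\Big\},\qquad\epsilon_h=\frac{h^{-1/4}+(h/\log L)^{1/4}}{100}.$$

## IV. Applications in Optimization

Let $\mathcal A_k(x)$ be symmetric $d\times d$ matrices that depend affinely on $x$. Let $\xi_k$ be independent centered i.d. variables with unit variance and jumps bounded by $r$. Consider the chance constraint with constant right-hand side
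$$\mathbb P\Big\{\sum_k\xi_k\mathcal A_k(x)\preceq I\Big\}\ge1-d^{-s}. \tag{3}$$
The safe approximations in [1], [4], [5] require $\|\sum_k\mathcal A_k(x)^2\|$ to tend to zero as $d$ grows. This is unnecessary when the perturbation is spread over many directions.

**Corollary 4.1.** *For $\varepsilon,\gamma\in(0,1]$ and $s\ge1$ there is $c=c(\varepsilon,\gamma,s)>0$ such that (3) follows from*
$$\sum_k\mathcal A_k(x)^2\preceq\frac{I}{(2+\varepsilon)^2},\qquad r\sqrt{\log d}\,\max_k\|\mathcal A_k(x)\|+d^\gamma\big\|[\operatorname{vec}\mathcal A_1(x)\ \cdots\ \operatorname{vec}\mathcal A_K(x)]\big\|\le c .$$

Both conditions can be written as linear matrix inequalities. For $\gamma<1/2$, Wigner matrices show that the constant $2$ cannot be lowered.

## V. Applications in Compressed Sensing

Theorem 3.1 also controls the smallest singular value. This is the quantity that matters when a measurement matrix is restricted to a signal subspace. For a rectangular series $B$, let $R$ and $v$ be the parameters of its self-adjoint dilation.

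**Corollary 5.1.** *For $\varepsilon,\gamma\in(0,1]$ and $s\ge1$ there is $c=c(\varepsilon,\gamma,s)>0$ with the following property. Let $B=\sum_k\xi_kB_k$ be an $M\times S$ i.d. series with $M\ge\max(S,2)$ and*
$$\mathbb EB^*B=I,\qquad\|\mathbb EBB^*\|\le\kappa^2\le1,\qquad R\sqrt{\log M}+M^\gamma v\le c.$$
*With probability at least $1-M^{-s}$, all $S$ singular values of $B$ lie in $[1-\kappa-\varepsilon,\,1+\kappa+\varepsilon]$.*

For example, let $\Pi$ be an $M\times D$ matrix with independent entries $(N-N')/\sqrt\zeta$, where $N,N'$ are independent Poisson variables of mean $\zeta/(2M)$. Let $U$ be a fixed $D\times S$ matrix with orthonormal columns. Then $B=\Pi U$ has $\kappa^2=S/M$, $R\le\zeta^{-1/2}$ and $v^2\le2/M$. For fixed $\varepsilon$ and large $M$, an average of $O(\log M)$ nonzero entries per column therefore gives the Gaussian distortion $\sqrt{S/M}+\varepsilon$.

This is the order of sparsity conjectured by Nelson and Nguyen [17] for constant distortion. Applying [9] to the same problem gives a fourth power of the logarithm [18]. The corollary concerns a fixed subspace and does not assert the restricted isometry property.

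## VI. Conclusion

When $v/\sigma$ is polynomially small and $\|A_0\|=O(\sigma)$, an i.d. series or independent sum has no outliers from its free spectrum, at scale $\sigma$, as soon as $R\sqrt{\log d}\ll\sigma$. This condition is optimal in order.

Two questions remain. We have not determined the best dependence of the constant on $\varepsilon$. We also do not know whether $d^\gamma v$ can be replaced by the deviation given by the scalar Bennett inequality with variance $v^2$.

## Appendix: Proofs of the Main Results

Decoupling by random coloring, used several times below, is standard [19].

### A. Proof of Lemma 2.4

For $\xi\in L^2(\nu;\mathbb C^d)$ put $B_c=\int\xi_c(Z')Z'\,\nu(dZ')$. By duality, $\|B_c\|_F\le v\|\xi_c\|_{L^2}$. The $a$-th coordinate of $J^*A^*Z\xi$ is $\sum_{b,c}Z_{bc}(B_cA^*)_{ab}$. Hence
$$\int\|J^*A^*Z\xi\|^2\,\nu(dZ)\le v^2\sum_c\|B_cA^*\|_F^2\le v^4\|A\|^2\|\xi\|^2.\qquad\blacksquare$$

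### B. Proof of Lemma 3.5

Constants may depend on $C_0$. Define $J$ and $\eta$ from the law of $Y_1$, so that $\|J\|\le1$. For $T\subseteq[n]$ write $X_T=\sum_{j\in T}Y_j$. Put $k_0=\lfloor L^{0.6}\rfloor$.

*Step 1: a new summand rarely reaches the top eigenspace.* We claim that, with probability at least $1-e^{-L}$,
$$\|\eta(X_T^{2k})\|=\|X_T^kJ\|^2\le(C_1k|T|/\gamma)^k\qquad\text{for all }T\text{ and }1\le k\le k_0. \tag{4}$$

Consider sequences $S_1,\dots,S_l$, $l\le k_0$, of nonempty subsets of $[n]$ in which any two sets are equal or disjoint. There are at most $k_0(k_0+1)^nk_0^{k_0}\le e^{CL}$ of them. Suppose that $S_l$ is disjoint from the earlier sets, and put $\Psi=X_{S_{l-1}}\cdots X_{S_1}J$. Conditionally on $\Psi$, Lemma 2.4 bounds the mean of $\sum_{j\in S_l}Y_j\Psi\Psi^*Y_j$ by $n^{2k_0+1}v^4\le e^{-\gamma L}$.

Apply Lemma 2.1 with $h=\gamma L$ and $t=\beta:=C/\gamma\ge2$, for a large $C$. With probability at least $1-e^{-L}$, all these sums have norm at most $\beta\max(1,\|\Psi\|)^2$. By Cauchy–Schwarz,
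$$\|X_{S_l}\Psi\|\le\sqrt{\beta|S_l|}\,\max(1,\|\Psi\|). \tag{5}$$

Let $m=|T|$. We may assume $k\le m$, since otherwise (4) is trivial. Expand $X_T^k$ into words. The *pattern* of a word is obtained by replacing every letter that occurs exactly once by a star.

Fix a pattern with $r\ge1$ stars. Color the letters of $T$ that are absent from the pattern independently and uniformly with $r$ colors. The sum of all words with this pattern is $r^r$ times the expected product in which the $i$-th star is replaced by the sum over the $i$-th color class. By (5) and the arithmetic–geometric mean inequality, this sum multiplied by $J$ has norm at most
$$r^r(\beta m/r)^{r/2}\le(\beta km)^{r/2}.$$
The last bound also holds for $r=0$.

The other $l=k-r$ positions contain at most $l/2$ distinct letters. They can be filled in at most $\binom m{\lfloor l/2\rfloor}(l/2)^l\le(2km)^{l/2}$ ways. Summing over patterns gives $\|X_T^kJ\|\le((\sqrt\beta+\sqrt2)\sqrt{km})^k$, which proves (4).

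Now put $\theta=\sqrt L$ and $y=K\theta/\gamma$, where $K$ is a large constant. For $y/2\le m\le n$ let
$$k_m=\lfloor\gamma y^2/(16eC_1m)\rfloor,\qquad b_m=6\theta y/m+2 .$$
If first $K$ and then $L$ are large, then $4\log L\le k_m\le k_0$ and $b_m\le k_m/2$. The lower bound on $k_m$ uses $n\le C_0L/\log L$. Let $P_T$ be the spectral projection of $X_T$ on $[y/4,\infty)$. On the event (4),
$$\|\eta(P_T)\|\le e^{-k_m}\qquad(|T|\le m). \tag{6}$$

*Step 2: adding one summand.* Define
$$\mathcal Z_T=\operatorname{tr}e^{\theta X_T},\qquad\rho_T=e^{\theta X_T}/\mathcal Z_T,\qquad F(T)=\theta^{-1}\log\mathcal Z_T.$$
Let $j\notin T$, $T'=T\cup\{j\}$ and $m=|T'|$. Call the step $T\to T'$ *admissible* if $F(T')>y$, $\operatorname{tr}(\rho_{T'}Y_j)\le3y/m$, and $\|\eta(P_T)\|\le e^{-k_m}$. The first condition forces $m\ge y/2$, because $F(T')\le m+\theta$. We claim that an admissible step satisfies
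$$\mathcal Z_{T'}/\mathcal Z_T\le4e+8\theta^2e^{b_m}\operatorname{tr}(\rho_TY_jP_TY_j). \tag{7}$$

Put $z=\mathcal Z_T/\mathcal Z_{T'}$. We may assume $z\le1$. Let $(\lambda_k,\psi_k)$ and $(\lambda_i',\psi_i')$ be orthonormal eigenpairs of $X_T$ and $X_{T'}$. Let $p_k$ and $p_i'$ be the corresponding eigenvalues of $\rho_T$ and $\rho_{T'}$. Following Nussbaum and Szkoła [13], use the probability distribution $q_{ik}=p_i'|\langle\psi_k,\psi_i'\rangle|^2$. With $b_{ik}=\theta(\lambda_i'-\lambda_k)$ we have
$$p_i'=zp_ke^{b_{ik}},\qquad\sum q_{ik}b_{ik}=\theta\operatorname{tr}(\rho_{T'}Y_j),\qquad\sum q_{ik}e^{-b_{ik}}=z\le1 .$$
The positive part of $b_{ik}$ therefore has mean at most $3\theta y/m+1$. Hence $q\{b_{ik}\le b_m\}\ge1/2$. Also $q\{b_{ik}\le1\}\le ez$.

For $b_{ik}>1$, the identity $(\lambda_i'-\lambda_k)\langle\psi_k,\psi_i'\rangle=\langle\psi_k,Y_j\psi_i'\rangle$ gives
$$|\langle\psi_k,\psi_i'\rangle|^2\le2\theta^2\big(|\langle\psi_k,Y_jP_T\psi_i'\rangle|^2+|\langle\psi_k,Y_jP_T^\perp\psi_i'\rangle|^2\big).$$
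Multiply by $p_i'$ and sum over $1<b_{ik}\le b_m$, using $p_i'\le ze^{b_m}p_k$ in the first term. This yields
$$\tfrac12\le ez+2\theta^2e^{b_m}z\operatorname{tr}(\rho_TY_jP_TY_j)+2\theta^2\operatorname{tr}(\rho_{T'}P_T^\perp).$$
If $\lambda_i'\ge y/2$, the eigenvalue equation gives $\|P_T^\perp\psi_i'\|\le4/y$. The other eigenvectors have total weight at most $de^{-\theta y/2}$, because $F(T')>y$. So the last term is at most $1/4$, and (7) follows.

Since $8\theta^2e^{b_m-k_m}\le1$, averaging (7) over $Y_j$ gives
$$\mathbb E_{Y_j}\big[\mathbf 1\{\text{admissible}\}\,\mathcal Z_{T'}/\mathcal Z_T\big]\le12. \tag{8}$$

*Step 3: removing the summands.* Suppose that (4) holds and $\lambda_{\max}(X_{[n]})\ge2y$. Choose an inclusion-minimal set with $F\ge2y$. One summand changes $F$ by at most $1$, so all subsets $T'$ of this set have $F(T')\le3y$. Since $\sum_{j\in T'}\operatorname{tr}(\rho_{T'}Y_j)\le F(T')$, every nonempty such $T'$ contains an index with $\operatorname{tr}(\rho_{T'}Y_j)\le3y/|T'|$.

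Remove such indices one at a time until $F\le y$. This must happen, as $F(\emptyset)\le\theta$. In reverse order we obtain a chain $T_0\subset\dots\subset T_r$ of admissible steps with $\mathcal Z_{T_r}/\mathcal Z_{T_0}\ge e^{\theta y}\ge e^{KL}$.

For a fixed chain, iterating (8) shows that this event has probability at most $12^ne^{-KL}$. There are at most $(n+1)^2n!\le e^{CL}$ chains. For large $K$ we conclude that $\mathbb P\{\lambda_{\max}(X_{[n]})\ge2y\}\le2e^{-L}$. Apply the same bound to $-Y_j$ and use $\|X_{[n]}\|\le n$. $\blacksquare$

### C. Proof of Lemma 3.6

By Lemma 2.1 there is an integer $1\le n\le C(c_0)L/\log L$ with
$$2\,\mathbb E\|X\|+3\,\mathbb E\|V\|\le n/100 .$$
Give the Poisson points independent uniform times in $[0,n]$. The $n$ unit intervals form i.i.d. blocks. For a block whose points in time order are $Z_1,Z_2,\dots$, define
$$K_j=(I-\mathrm iZ_j)^{-1},\quad M_j=K_1\cdots K_j,\quad N_j=K_j\cdots K_1,\quad Y=\sum_jM_{j-1}Z_jN_{j-1}.$$

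*The blocks are bounded.* The $K_j$ are normal contractions, and $I-K_jK_j^*\succeq Z_j^2/2$. By telescoping, both $\sum M_{j-1}Z_j^2M_{j-1}^*$ and $\sum N_{j-1}^*Z_j^2N_{j-1}$ have norm at most $2$. Taylor's formula gives $K_j^2-I=2\mathrm iZ_j+Z_jE_jZ_j$ with $\|E_j\|\le3$. The sum $\sum_jM_{j-1}(K_j^2-I)N_{j-1}$ telescopes and has norm at most $2$. By Cauchy–Schwarz, $2\|Y\|\le2+6$, so $\|Y\|\le4$.

*The parameter $v$ does not increase.* Given the number of points in the block, the terms $\operatorname{tr}(N_{j-1}BM_{j-1}Z_j)$ are martingale differences. Since $\|N_{j-1}BM_{j-1}\|_F\le\|B\|_F$, we get $\mathbb E|\operatorname{tr}BY|^2\le v^2\|B\|_F^2/n$. Lemma 3.5 therefore applies to the self-adjoint parts of $Y_1/4,\dots,Y_n/4$.

*The blocks recover $X$.* Let $\mathcal D_j(A)=K_jAK_j-A$, and write $\mathcal D_S=\sum_{j\in S}\mathcal D_j$. From $K_j-I=\mathrm iZ_jK_j=\mathrm iZ_j-Z_jK_jZ_j$ we obtain
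$$\|\mathcal D_S(A)\|\le(2\|X_S\|+3\|V_S\|)\|A\|.$$
Within a block, $M_{j-1}Z_jN_{j-1}=(1+\mathcal D_1)\cdots(1+\mathcal D_{j-1})Z_j$. Expanding and averaging over the times gives
$$\mathbb E_{\rm times}\sum_{i=1}^nY_i=X+\sum_{r\ge1}\frac1{n^r(r+1)!}\sum_{j_0,\dots,j_r\ \rm distinct}\mathcal D_{j_1}\cdots\mathcal D_{j_r}Z_{j_0}.$$
The inner sum is $(r+1)^{r+1}$ times the average of $\mathcal D_{S_1}\cdots\mathcal D_{S_r}X_{S_0}$ over uniform colorings with $r+1$ colors. The color classes are independent. Hence the $r$-th term has expected norm at most $e^{r+1}100^{-r}\mathbb E\|X\|$, and these bounds sum to less than $\frac12\mathbb E\|X\|$. Taking self-adjoint parts,
$$\mathbb E\|X\|\le2\,\mathbb E\Big\|\sum_i\tfrac12(Y_i+Y_i^*)\Big\|\le C(c_0)\gamma^{-1}\sqrt L.\qquad\blacksquare$$

### D. Proof of Lemma 3.7

Let $X$ be a Poisson sum in the definition of $f(h)$, and assume $y:=\mathbb E\|X\|\ge K_0\sqrt L/\gamma$. Define $\eta$ and $J$ from its intensity $\nu$. Put
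$$\epsilon=\epsilon_h,\qquad k=8h,\qquad\bar\sigma^2=Le^{-h}\ge1.$$
Split $X=X_1+X_2$ into independent Poisson sums with intensities $\epsilon\nu$ and $(1-\epsilon)\nu$. By symmetry, $X_1$ has the law of $X_\chi=\sum_j\chi_jZ_j$, where the $Z_j$ are its points and the $\chi_j$ are independent signs. In Steps 1 and 2, $V$ refers to these points.

*Step 1: the average over the signs.* Let $T$ be the block matrix with $T_{ji}=Z_iZ_j$ for $i\ne j$ and zero diagonal. Write multiplication by $\chi_j$ as $c_j+c_j^*$. Here $c_j$ deletes $\chi_j$ from a Walsh monomial that contains it and annihilates the other monomials. Then $X_\chi=a+a^*$, where $a=\sum_jZ_jc_j$. For a vector-valued function $\psi$ of the signs of degree at most $k$,
$$\|a^*\psi\|^2=\sum_j\|Z_jc_j^*\psi\|^2+\sum_{i\ne j}\langle c_j\psi,Z_iZ_jc_i\psi\rangle\le(\|V\|+k\|T\|)\|\psi\|^2,$$
because $\sum_j\|c_j\psi\|^2\le k\|\psi\|^2$. The same bound holds for $a$ by duality. Applying $X_\chi$ repeatedly to a constant vector gives
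$$\|\mathbb E_\chi X_\chi^{2k}\|\le4^k(\|V\|+k\|T\|)^k. \tag{9}$$

Lemma 2.1 gives $\|V\|_{(k)}\le CL/h$. To bound $T$, color the points with two colors $S,S'$. Then $T$ is four times the average of its $S\times S'$ part $T'$. Condition on $S'$. We have
$$T'^*T'=\sum_{j\in S}\Gamma(Z_j)^*\Gamma(Z_j),\qquad\Gamma(Z)\xi=\sum_{i\in S'}Z_iZ\xi_i .$$
As in Section II, these summands act on a common subspace of dimension at most $d^3$. Moreover, $\int\|\Gamma(Z)\xi\|^2\nu(dZ)=\|\sum_{i\in S'}Z_iJ\xi_i\|^2$. So each summand, and also the mean of their sum, has norm at most
$$w=\|V_{S'}\|+\Big\|\sum_{i\in S'}Z_iJJ^*Z_i\Big\| .$$
Lemma 2.1 with parameter $\log L$ gives $\|T'^*T'\|_{(k)}\le C\|w\|_{(k)}L/\log L$. Lemma 2.4, and Lemma 2.1 with parameter $\gamma L$, give $\|w\|_{(k)}\le C(L/h+\bar\sigma^2/\gamma)\le CL/(\gamma h)$. Substituting in (9),
$$\mathbb E\|\mathbb E_\chi X_\chi^{2k}\|\le\Big[\frac{CL}\gamma\Big(\frac1h+\sqrt{\frac h{\log L}}\Big)\Big]^k\le(C'\epsilon^2L/\gamma)^k. \tag{10}$$

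*Step 2: the signs have little effect after applying $\eta$.* We use Markov's polynomial inequality, as in [14], [15]. A polynomial $p$ of degree at most $2k$ with values in a normed space satisfies $\max_{[0,1]}\|p'\|\le8k^2\max_{[0,1]}\|p\|$.

Let $\Phi=\eta(X_\chi^{2k})$, with Walsh levels $\Phi_l$, and put $\mathcal N\Phi=\sum_ll\Phi_l$. For $u\in[0,1]$ the noise operator is a contraction, so $\mathbb E\|\sum_llu^l\Phi_l\|\le\mathbb E\|\mathcal N\Phi\|$. This polynomial in $u$ vanishes at $0$. Dividing by $u$ and integrating gives
$$\mathbb E\|\Phi-\mathbb E_\chi\Phi\|\le8k^2\,\mathbb E\|\mathcal N\Phi\| .$$

Now $\mathcal N\Phi$ has the law of $\sum_jO(Z_j,X_1-Z_j)$, where
$$O(Z,H)=\tfrac12\eta\big((H+Z)^{2k}-(H-Z)^{2k}\big).$$
Select each point with probability $u$. Let $S$ be the selected set and $H$ the sum of the other points. The average of $\sum_{j\in S}O(Z_j,H)$ over the selection is a polynomial in $u$ of degree at most $2k$. Its derivative at $0$ is $\sum_jO(Z_j,X_1-Z_j)$. Thus
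$$\mathbb E\|\Phi-\mathbb E_\chi\Phi\|\le64k^4\max_u\mathbb E\Big\|\sum_{j\in S}O(Z_j,H)\Big\| ,$$
and here $S$ is independent of $H$.

Condition on $H$. The part of $O$ that is linear in $Z$ is $\sum_i\eta(H^iZH^{2k-1-i})$. Its norm is at most $w'=2k\bar\sigma^2\|H\|^{2k-1}$. For a unit vector $\phi$, Lemma 2.4 gives
$$\int\|\eta(AZB)\phi\|^2\,\nu(dZ)=\int\|J^*AZBJ\phi\|^2\,\nu(dZ)\le v^4\bar\sigma^2\|A\|^2\|B\|^2 .$$
So the sum of the linear parts has variance at most $w'^2e^{-\gamma L}$. By Lemma 2.1 its expected norm is at most $Cw'/\gamma$.

Each of the at most $4^k$ remaining words contains $l\ge3$ factors $Z$. By Cauchy–Schwarz on its first and last factor $Z$, its sum over $S$ contributes at most $\bar\sigma^2\|V_S\|\|H\|^{2k-l}$. Lemma 2.2 gives $\|H\|_{(2k)}\le Cy$. Since $y\ge\sqrt L/\gamma$,
$$\mathbb E\|\Phi-\mathbb E_\chi\Phi\|\le\bar\sigma^2C^k\big(y^{2k-1}/\gamma+Ly^{2k-3}\big)\le\bar\sigma^2(C'y)^{2k}/\sqrt L . \tag{11}$$

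*Step 3: compression.* Let $P$ be the spectral projection of $|X_1|$ on $[\epsilon y/4,\infty)$. By (10) and (11),
$$\bar\sigma^{-2}\,\mathbb E\|\eta(P)\|\le\Big(\frac{CL}{\gamma y^2}\Big)^k+\frac{(C/\epsilon)^{2k}}{\sqrt L}\le2e^{-8h}.$$
For the first term we take $K_0$ large. The second is at most $(C\log L/h)^{4h}L^{-1/2}$, and we take $c_0$ small. It follows that $\|\eta(P)\|\le Le^{-2h}$ outside an event of probability $2e^{-7h}\le\epsilon$. Given such an $X_1$, the matrix $PX_2P$ is a Poisson sum in the definition of $f(2h)$.

Let $X\psi=\lambda\psi$ with $\|\psi\|=1$ and $|\lambda|=\|X\|$. Put $\zeta=X_1\psi-\epsilon\lambda\psi$. Averaging first over the splitting gives $\mathbb E\|\zeta\|^2\le C\epsilon L/h$. Since $\epsilon^4h\ge10^{-8}$, we have $\mathbb P\{\|\zeta\|>\epsilon^2y\}\le\epsilon$ for large $K_0$. By Lemma 2.2, each of the events $\|X\|<(1-\epsilon)y$ and $\|X_2\|>2y$ also has probability at most $\epsilon$.

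Outside these four events,
$$\|P^\perp\psi\|\le\frac{\|\zeta\|}{\epsilon|\lambda|-\epsilon y/4}\le2\epsilon,\qquad|\langle\psi,X_2\psi\rangle|\ge(1-\epsilon)|\lambda|-\|\zeta\|\ge(1-2\epsilon)y .$$
Hence $\|PX_2P\|\ge(1-2\epsilon)y-2\|X_2\|\|P^\perp\psi\|\ge(1-10\epsilon)y$. Taking expectations, $f(2h)\ge(1-4\epsilon)(1-10\epsilon)y\ge(1-14\epsilon)y$. $\blacksquare$

### E. Proof of Theorem 3.4

The sum of $\epsilon_h$ over $h=1,2,4,\dots\le c_0\log L$ is bounded by an absolute constant, and $14\epsilon_h\le0.28$. Lemmas 3.6 and 3.7 therefore give $f(1)\le C\gamma^{-1}\sqrt L$. Splitting into three independent parts gives $f(0)\le3f(1)$.

For an independent sum, let $\nu$ be the sum of the laws of $\chi_iZ_i$. The associated Poisson sum has the same $\sigma$, $v$ and $R$. It contains a Poisson(1) number of copies of each $\chi_iZ_i$. Symmetrization and Jensen's inequality give $\mathbb E\|X\|\le2f(0)/(1-e^{-1})$. $\blacksquare$

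We also need a moment version. For fixed $\gamma$ and $u\ge1$, and $L$ large in terms of both,
$$\|X\|_{(uL)}\le C\gamma^{-1}u^{3/2}\sqrt L. \tag{12}$$
To prove it, let $1\le t\le L^{1/5}$ and form the direct sum of $\lceil e^{tL}\rceil$ independent copies of $X$. This preserves $\sigma$, $v$ and $R$. Theorem 3.4 applies with parameters $3tL$ and $\gamma/(3t)$. With probability at least $1/2$, every copy therefore has norm at most $C\gamma^{-1}t^{3/2}\sqrt L$. By independence,
$$\mathbb P\{\|X\|>C\gamma^{-1}t^{3/2}\sqrt L\}\le e^{-tL}.$$
Integrating this bound gives (12), apart from an event of probability $\exp(-L^{6/5})$. That event is negligible by Cauchy–Schwarz and the bound $\|X\|_{(2uL)}\le CuL$ from Lemma 2.1.

### F. Proof of Theorem 3.1

*Step 0: reductions.* An i.d. series is a weak limit of independent sums with the same mean and covariance and with summands bounded by $R+o(1)$. To see this, replace the Gaussian part and the small jumps of each $\xi_k$ by sums of small signs. Replace the compound Poisson part by a binomial approximation, then center and normalize. The event in the theorem is closed, so it suffices to treat independent sums.

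We have $\mathbb E\|X-A_0\|^2\le d^2v^2$ and $\sigma\le\sqrt d\,v$. For bounded $d$ the theorem thus follows from Chebyshev's inequality. So let $L=\log d$ be large and put $\Sigma=\operatorname{sp}(X_{\rm free})$. We will find $\alpha=\alpha(\varepsilon,\gamma,s)\in(0,1)$ such that
$$\|A_0\|+\sigma\le1,\qquad R\le\sqrt{\alpha/L},\qquad v\le e^{-\gamma L}\sqrt{\alpha/L} \tag{13}$$
imply $\operatorname{sp}(X)\subseteq\Sigma+[-\varepsilon,\varepsilon]$ with probability at least $1-d^{-s}$. The theorem follows by applying this, with $\gamma/2$ in place of $\gamma$, to $X$ divided by $\|A_0\|+\sigma+\sqrt{L/\alpha}\,(R+d^{\gamma/2}v)$.

Assume (13). Put $\delta=\varepsilon/3$, $m=\lceil3600\,\delta^{-2}(s+2)L\rceil$ and $p=2m+1$. For a random matrix $\psi$ write $\|\psi\|_r=(\mathbb E\|\psi\|_F^r)^{1/r}$. Let $\mathbb E_i$ integrate out $Z_i$. Left multiplication by $X$ decomposes as $H+N$, where
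$$H=A_0+\sum_i(Z_i\mathbb E_i+\mathbb E_iZ_i),\qquad N=\sum_i(1-\mathbb E_i)Z_i(1-\mathbb E_i).$$
This is the classical decomposition into creation, annihilation and conservation operators [16]. See [10] for the use of Fock spaces in matrix concentration. The trivial bound on $N$ in degree $p$ is $pR$, and Theorem 3.4 will improve it.

In Steps 1 and 2, $\psi=q(X)$ for a polynomial $q$ of degree at most $p$ with $|q(t)|\le(1+|t|)^p$. Its Hoeffding decomposition is $\psi=\sum_{|S|\le p}\psi_S$.

*Step 1: comparing $H$ with the Gaussian model.* Choose real orthonormal bases $(\phi_{ia})_a$ of the centered functions of $Z_i$, and write $Z_i=\sum_a\phi_{ia}A_{ia}$. Replacing each $\phi_{ia}$ by an independent standard Gaussian $g_{ia}$ defines an isometry $\psi\mapsto\widetilde\psi$. It sends $X$ to $G$. Expanding the product gives
$$G\widetilde\psi=\widetilde{H\psi}+\sum_i\psi^{(i)},$$
where $\psi^{(i)}$ has Hermite degree two in $(g_{ia})_a$ and at most one in every other block. All these terms are orthogonal. Moreover,
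$$\|\psi^{(i)}\|_2^2\le2\|\mathbb EZ_i^2\|\,\|(1-\mathbb E_i)\psi\|_2^2,\qquad\text{so}\qquad\sum_i\|\psi^{(i)}\|_2^2\le2pR^2\|\psi\|_2^2 .$$

By Lemma 2.3 with $t=L$, the spectrum of $G$ is within $o(1)$ of $\Sigma\subseteq[-2,2]$ outside an event of probability $e^{-L^2}$. Gaussian hypercontractivity gives $\|\widetilde\psi\|_4\le3^{p/2}\|\psi\|_2$, and $p=O(L)$. By Hölder's inequality the exceptional event contributes $o(\|\psi\|_2)$ to the norms of $\widetilde\psi$ and $G\widetilde\psi$. If $\alpha$ is small enough that $R\sqrt{2p}\le\delta/2$, we obtain
$$\|H\psi\|_2\le3\|\psi\|_2,\qquad\|(H-x)\psi\|_2\ge\tfrac32\delta\|\psi\|_2\quad\text{when }\operatorname{dist}(x,\Sigma)\ge3\delta. \tag{14}$$

*Step 2: bounding $N$ by thinning.* Let $\tau_i$ be independent Bernoulli variables of mean $\alpha$. Put
$$W=\sum_i\tau_iZ_i,\qquad U\psi=\sum_S\alpha^{-|S|/2}\Big(\prod_{i\in S}\tau_i\Big)\psi_S .$$
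The map $U$ is an isometry. The inner product $\langle\phi_{S'},Z_i\psi_S\rangle$ vanishes unless $S\setminus\{i\}=S'\setminus\{i\}$ and $i\in S\cup S'$. In $\langle U\phi,WU\psi\rangle$ it is multiplied by $1$ if $i$ belongs to both sets, and by $\sqrt\alpha$ otherwise. Hence
$$U^*WU=N+\sqrt\alpha\,(H-A_0). \tag{15}$$

Below, $C_1,C_2,C_3$ depend on $\varepsilon,\gamma,s$ but not on $\alpha$. Applying (12) to $\sqrt L(X-A_0)$ gives $\|\psi\|_4\le C_1^p$. Let $\psi_{[l]}=\sum_{|S|=l}\psi_S$. The polynomial $\sum_lt^l\psi_{[l]}$ has norm at most $\|\psi\|_4$ for $t\in[0,1]$, because it is an average of conditional expectations of $\psi$. Its coefficients therefore satisfy $\|\psi_{[l]}\|_4\le C^p\|\psi\|_4$. Given $\tau$, the matrix $U\psi_{[l]}$ is $\alpha^{-l/2}$ times a conditional expectation of $\psi_{[l]}$. Thus $\|U\psi\|_4\le(C_2/\sqrt\alpha)^p$.

The sum $\sqrt{L/\alpha}\,W$ satisfies the hypotheses of Theorem 3.4. By (12), $\|W\|_{(uL)}\le w:=C\gamma^{-1}u^{3/2}\sqrt\alpha$. Splitting according to whether $\|W\|\le ew$ gives
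$$\|WU\psi\|_2\le ew\|\psi\|_2+ew\,e^{-uL/4}(C_2/\sqrt\alpha)^p .$$
Choose $u=C_3\log(e/\alpha)$ so that $e^{-uL/4}(C_2/\sqrt\alpha)^p\le e^{-p}$. With this choice $w\to0$ as $\alpha\to0$. We now fix $\alpha$ small and then take $L$ large. By (14) and (15),
$$\|N\psi\|_2\le\tfrac12\delta\|\psi\|_2+e^{-p}. \tag{16}$$

*Step 3: excluding outliers.* By (14) and (16), $\|X\psi\|_2\le4\|\psi\|_2+e^{-p}$. Induction gives $\|X^p\|_2\le5^p\sqrt d$. In particular, $\mathbb P\{\|X\|>10\}\le d\,4^{-p}$.

Let $|x|\le10$ and $\operatorname{dist}(x,\Sigma)\ge3\delta$. Take $q(t)=(1-(t-x)^2/900)^m$ and $\psi=q(X)$. By (14) and (16),
$$\|(X-x)\psi\|_2\ge\delta\|\psi\|_2-e^{-p}.$$
For the opposite bound, distinguish three ranges of eigenvalues $t$.

- If $|t-x|\le\delta/2$, then $|(t-x)q(t)|\le\frac12\delta|q(t)|$.
- If $|t-x|>\delta/2$ and $|t|\le20$, then $|(t-x)q(t)|\le30e^{-m\delta^2/3600}\le30d^{-s-2}$.
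- If $|t|>20$, then $|(t-x)q(t)|\le30(|t|/20)^p$.

Therefore
$$\|(X-x)\psi\|_2\le\tfrac12\delta\|\psi\|_2+30\sqrt d\,(d^{-s-2}+4^{-p}).$$
Comparing the two bounds gives $\|\psi\|_2\le C\delta^{-1}d^{-s-1}$.

Since $q(t)\ge1/2$ for $|t-x|\le m^{-1/2}$, this interval contains an eigenvalue with probability at most $4\|\psi\|_2^2$. The set of all such $x$ is covered by $O(\sqrt m)$ of these intervals. A union bound completes the proof. $\blacksquare$

### G. Proofs of the Remaining Statements

*Corollary 3.2.* The probability bound follows from $\|X_{\rm free}\|\le2\sigma$. For the expectation take $s=2$. By Cauchy–Schwarz the exceptional event contributes at most $d^{-1}\|X\|_{(2)}\le v$. $\blacksquare$

*Proposition 3.3.* Let $d=2n$. Let $X$ be the dilation of an $n\times n$ matrix whose entries are independent differences of two independent Poisson variables of mean $\sigma^2/(2n)$. The parameters are as stated. The number of nonzero entries in a row is binomial with mean $(1+o(1))\sigma^2$. By Stirling's formula it is at least $9\sigma^2$ with probability at least $\exp(-(1+o(1))\sigma^2Q(8))\ge d^{-0.6}$. The rows are independent, so with probability tending to one some row has Euclidean norm at least $3\sigma$. Finally, $\|X_{\rm free}\|\le2\sigma$. $\blacksquare$

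*Corollary 4.1.* Apply Corollary 3.2 with $\varepsilon/2$, and choose $c$ so that $(2+\varepsilon/2)/(2+\varepsilon)+Cc\le1$. $\blacksquare$

*Corollary 5.1.* The operator $\sum B_k\otimes\ell_k$ is an isometry, and $\|\sum B_k\otimes\ell_k^*\|\le\kappa$. Hence $\operatorname{sp}(B_{\rm free}^*B_{\rm free})\subseteq[(1-\kappa)^2,(1+\kappa)^2]$. Apply Theorem 3.1 to
$$X=\begin{pmatrix}I_M&B\\B^*&0\end{pmatrix}.$$
Here $\sigma+\|A_0\|\le2$, so $\Delta$ can be made an arbitrarily small constant. By Schur complements, a number $x<1$ belongs to $\operatorname{sp}(X)$ exactly when $x(x-1)\in\operatorname{sp}(B^*B)$. The same holds for the free model.

Each singular value $t$ of $B$ thus gives an eigenvalue $x\le0$ with $x(x-1)=t^2$. This eigenvalue is within $\Delta$ of $\operatorname{sp}(X_{\rm free})$. So $t^2$ is within $C\Delta$ of $[(1-\kappa)^2,(1+\kappa)^2]$. Take $C\Delta\le\varepsilon^2$. $\blacksquare$

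## References

[1] C. Zhang, X. Gao, M.-H. Hsieh, H. Hang, and D. Tao, "Matrix infinitely divisible series: Tail inequalities and their applications," arXiv:1809.00781.

[2] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[3] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[4] A. Nemirovski, "Sums of random symmetric matrices and quadratic optimization under orthogonality constraints," *Math. Program.*, vol. 109, 2007.

[5] A. M.-C. So, "Moment inequalities for sums of random matrices and their applications in optimization," *Math. Program.*, vol. 130, 2011.

[6] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, vol. 44, 2016.

[7] J. A. Tropp, "Second-order matrix concentration inequalities," *Appl. Comput. Harmon. Anal.*, vol. 44, 2018.

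[8] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, vol. 234, 2023.

[9] T. Brailovskaya and R. van Handel, "Universality and sharp matrix concentration inequalities," *Geom. Funct. Anal.*, vol. 34, 2024.

[10] A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, and R. Wang, "Matrix concentration and equivalent operators on Fock spaces," arXiv:2610.01982.

[11] F. Benaych-Georges, C. Bordenave, and A. Knowles, "Largest eigenvalues of sparse inhomogeneous Erdős–Rényi graphs," *Ann. Probab.*, vol. 47, 2019.

[12] M. Talagrand, "New concentration inequalities in product spaces," *Invent. Math.*, vol. 126, 1996.

[13] M. Nussbaum and A. Szkoła, "The Chernoff lower bound for symmetric quantum hypothesis testing," *Ann. Statist.*, vol. 37, 2009.

[14] C.-F. Chen, J. Garza-Vargas, J. A. Tropp, and R. van Handel, "A new approach to strong convergence," arXiv:2405.16026.

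[15] A. Eskenazis and P. Ivanisvili, "Polynomial inequalities on the Hamming cube," *Probab. Theory Related Fields*, vol. 178, 2020.

[16] P.-A. Meyer, *Quantum Probability for Probabilists*. Springer, 1993.

[17] J. Nelson and H. L. Nguyen, "OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings," in *Proc. FOCS*, 2013.

[18] S. Chenakkod, M. Dereziński, X. Dong, and M. Rudelson, "Optimal embedding dimension for sparse subspace embeddings," in *Proc. STOC*, 2024.

[19] V. H. de la Peña and E. Giné, *Decoupling: From Dependence to Independence*. Springer, 1999.
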